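\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\sr}{\mathfrak{s}}
\newcommand{\ssym}{\mathfrak{s}^{\mathrm{sym}}}
\newcommand{\Lsym}{\Lambda^{\mathrm{sym}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Sharp Scale of Pseudospectral Shattering\\ for Definite and Indefinite Hermitian Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
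\maketitle

\begin{abstract}
A random Hermitian perturbation of size $\mu$ breaks the symmetric $\epsilon$-pseudospectrum of an $n\times n$ definite pencil into $n$ pieces when $\epsilon$ is small enough. This paper determines how large $\epsilon$ can be. If the perturbed pencil remains definite, the worst-case scale is $\mu n^{-4/3}$ for perturbations from the Gaussian unitary ensemble (GUE) and $\mu n^{-2}$ for random diagonal ones. Neither scale depends on the Crawford number $\gamma$ or on the norm of the pencil. If definiteness is lost, or was never present, GUE perturbations still shatter the pseudospectrum, but the worst-case scale drops to $\mu n^{-2}$. Keeping the pencil definite is therefore worth a factor of order $n^{2/3}$. In all three settings we prove tail bounds that are optimal up to absolute constants. The earlier guarantee, due to Demmel, Dumitriu, and Schneider, was $\epsilon=\mu^6\gamma^2/(6n^{11})$ and required $\mu$ to be a small fraction of $\gamma$.
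\end{abstract}

{\small
\noindent\textbf{Keywords:} Definite matrix pencil, Crawford number, pseudospectra, Wilkinson distance, level repulsion

\noindent\textbf{MSC Class:} 15A22, 60B20, 65F15}

\section{Introduction}\label{section: intro}
A pencil $(A,B)$ of $n\times n$ Hermitian matrices is \textit{definite} when its \textit{Crawford number}
\[
\gamma(A,B)=\min_{\|x\|_2=1}|x^H(A+iB)x|
\]
is positive. Its eigenvalues, the roots of $\det(A-zB)$ on the Riemann sphere, then lie in $\R\cup\{\infty\}$. Call $(\|E\|_2^2+\|F\|_2^2)^{1/2}$ the \textit{size} of a perturbation $(E,F)$. The \textit{symmetric pseudospectrum} $\Lsym_\epsilon(A,B)$ is the union of the spectra of $(A+E,B+F)$ over Hermitian perturbations of size at most $\epsilon$. Allowing all complex perturbations of that size gives the larger set $\Lambda_\epsilon(A,B)$.

Randomized eigensolvers begin by adding noise to their input so that these sets fall apart into one component per eigenvalue. This is the \textit{pseudospectral shattering} of Banks et al.\ \cite{BGKS}, carried over to general pencils in \cite{DDSgeneral}. Demmel, Dumitriu, and Schneider \cite{DDS} proved a structured version, on which they built a divide-and-conquer solver for definite pencils. They consider two models:
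\begin{align}
(\tA,\tB)&=(A+\mu Z_1,\;B+\mu Z_2), \label{eqn: GUE_model}\\
(\tA,\tB)&=(A+\mu D_1,\;B+\mu D_2). \label{eqn: diag_model}
\end{align}
Here $Z_1,Z_2$ are independent GUE matrices with entries of variance $1/n$, while $D_1,D_2$ are diagonal with independent entries drawn from a bounded density $\rho$ on $\R$. For $\|A\|_2,\|B\|_2\le 1$ and $\mu<\gamma(A,B)/(12\sqrt2)$, they show that model \eqref{eqn: GUE_model} shatters $\Lsym_\epsilon$ at
\begin{equation}\label{eqn: old}
\epsilon=\frac{\mu^6\gamma(A,B)^2}{6n^{11}}
\end{equation}
with probability $1-O(n^{-1})$. They obtain the same $\epsilon$ for \eqref{eqn: diag_model} \cite[Theorems 3.8 and 3.9]{DDS}.

The Crawford number enters this result twice: it limits $\mu$, and it appears in $\epsilon$. This suggests two questions.
\begin{enumerate}
\item If the perturbed pencil is definite, at what $\epsilon$ do components first merge? Does a nearly indefinite pencil shatter less well than a single Hermitian matrix?
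\item If the perturbation is large enough to destroy definiteness, what is lost?
\end{enumerate}
To make them precise, define the \textit{shattering radius}
\[
\ssym(A,B)=\inf\left\{\epsilon>0:\text{a connected component of }\Lsym_\epsilon(A,B)\text{ contains two eigenvalues of }(A,B)\right\},
\]
and define $\sr(A,B)\le\ssym(A,B)$ in the same way from $\Lambda_\epsilon$. Both are set to zero unless $(A,B)$ is regular with $n$ distinct eigenvalues. Our main result answers the two questions.

\begin{thm}\label{thm: main}
Let $(A,B)$ be any $n\times n$ Hermitian pencil with $n\ge2$, and let $\mu,t>0$.
\begin{enumerate}
\item In model \eqref{eqn: GUE_model}, for $\epsilon=t\mu n^{-4/3}$,
\[ \Prob\left[\ssym(\tA,\tB)<\epsilon,\ \gamma(\tA,\tB)>\epsilon\right]\le 500\,t^3. \]
\item In model \eqref{eqn: diag_model}, for $\epsilon=t\mu n^{-2}$,
\[ \Prob\left[\ssym(\tA,\tB)<\epsilon,\ \gamma(\tA,\tB)>2\epsilon\right]\le 300\,\|\rho\|_\infty\, t. \]
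\item In model \eqref{eqn: GUE_model}, for $\epsilon=t\mu n^{-2}$ and an absolute constant $C$,
\[ \Prob\left[\ssym(\tA,\tB)<\epsilon\right]\le\Prob\left[\sr(\tA,\tB)<\epsilon\right]\le C\,t. \]
\end{enumerate}
Each bound is sharp. There is an absolute constant $c>0$ such that, for every $t\in(0,1]$ and all $n\ge n_0(t)$, the leftmost probabilities can be made at least $ct^3$, $ct$, and $ct$, respectively, by a choice of $\mu$ and of a definite pencil with $\|A\|_2,\|B\|_2\le1$. In the second case $\rho$ is uniform on $[0,1]$.
\end{thm}

The first bound has the same scale and the same cubic tail as the smallest gap of a GUE matrix \cite{BAB}. Thus the value of the Crawford number plays no role in the bound, as long as it exceeds $\epsilon$ after the perturbation. Losing definiteness does have a cost, which is a factor of order $n^{2/3}$ in the worst case. The examples that show this become definite pencils with $\gamma(A,B)\ll\mu$ after normalization. For them, Hermitian noise shatters less well than unstructured Gaussian noise, by a factor of order at least $\sqrt n$ (Remark \ref{rem: ginibre}).

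Table \ref{tab: summary} compares the bounds. The guarantee \eqref{eqn: old} also includes a grid that separates the components. We recover such a grid in Corollary \ref{cor: grid}, with $\epsilon=\mu^2n^{-11/3}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|ccc}
 & & \multicolumn{2}{c}{Radius with probability $1-O(n^{-1})$} & \\
Noise & Perturbed pencil & From \cite{DDS} & Theorem \ref{thm: main} & Sharp scale\\ \hline
GUE & definite & $\mu^6\gamma^2n^{-11}$ & $\mu n^{-5/3}$ & $\mu n^{-4/3}$\\
Diagonal & definite & $\mu^6\gamma^2n^{-11}$ & $\mu n^{-3}$ & $\mu n^{-2}$\\
GUE & arbitrary & none & $\mu n^{-3}$ & $\mu n^{-2}$
\end{tabular}
\caption{Lower bounds for $\ssym(\tA,\tB)$, with constants omitted.}\label{tab: summary}
\end{table}

Several earlier results are close to ours. For a single matrix, the unstructured radius is Wilkinson's distance to a matrix with a multiple eigenvalue \cite{AlamBora}. Distances to algebraic sets can be bounded by the tube estimates of B\"urgisser, Cucker, and Lotz \cite{BCL}, which build on work of Demmel \cite{Demmel88}. For the discriminant of Hermitian pencils, and noise uniform in a ball of Frobenius radius about $\mu\sqrt n$, their leading term has order $n^{7/2}\epsilon/\mu$. Linear dependence on $\mu$ is therefore to be expected, and the difficulty lies in the powers of $n$. For a single Hermitian matrix, gap bounds uniform in the matrix are due to Minami \cite{Minami} for diagonal noise and to Aizenman et al.\ \cite{APSSS} for GUE noise. Mangoubi and Vishnoi \cite{MV} obtain cubic gap tails by comparing Dyson Brownian motions. In \cite{DDS}, the bounds of \cite{Minami,APSSS} are transferred to pencils by a net argument, which is where $\gamma$ enters. Other recent work reduces or removes the randomness in unstructured shattering \cite{SSZ,Colbrook}, with polynomial bounds as the goal. We know of no earlier sharp bound in any of the three settings of Theorem \ref{thm: main}.

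Section \ref{section: background} collects the deterministic facts that we need. Section \ref{section: definite} proves parts 1 and 2 of Theorem \ref{thm: main}, and Section \ref{section: indefinite} proves part 3. The matching examples are in Section \ref{section: examples}.

\subsection{Notation}
We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and trace norms. The spectrum of a singular pencil is taken to be the whole sphere. A standard complex Gaussian has mean zero and variance one. A \textit{standard GUE} matrix $X$ has density proportional to $\exp(-\|X\|_F^2/2)$ on Hermitian matrices. Equivalently, $X=(G+G^H)/\sqrt2$, where $G$ has independent standard complex Gaussian entries. Since $\sr$, $\ssym$, and $\gamma$ are homogeneous of degree one, multiplying by $\sqrt n/\mu$ turns \eqref{eqn: GUE_model} into
\begin{equation}\label{eqn: standard}
(\tA,\tB)=(A+X_1,\;B+X_2),\qquad X_1,X_2\text{ independent standard GUE},
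\end{equation}
for a rescaled $(A,B)$. In this normalization, parts 1 and 3 concern $\epsilon=tn^{-5/6}$ and $\epsilon=tn^{-3/2}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Background}\label{section: background}
The unstructured pseudospectrum has the description
\begin{equation}\label{eqn: sigma_min}
\Lambda_\epsilon(A,B)=\left\{z:\sigma_{\min}(A-zB)\le\epsilon\sqrt{1+|z|^2}\right\},
\end{equation}
where the condition at $z=\infty$ reads $\sigma_{\min}(B)\le\epsilon$. One inclusion is the Cauchy--Schwarz inequality. For the other, take $(E,F)=(\Delta,-\bar z\Delta)/(1+|z|^2)$, where $\Delta$ is a matrix of least norm making $A-zB+\Delta$ singular.

Our upper bounds on the shattering radius come from the following observation.

\begin{lem}\label{lem: collision}
If a Hermitian perturbation $(E,F)$ of size at most $\epsilon$ makes $(A,B)$ singular or gives it a multiple eigenvalue, then $\ssym(A,B)\le\epsilon$. This applies whenever $\cos(\theta)A-\sin(\theta)B$ has two eigenvalues in $[-\epsilon,\epsilon]$ for some real $\theta$.
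\end{lem}
\begin{proof}
We may assume that $(A,B)$ has $n$ distinct eigenvalues. Consider $(A+uE,B+uF)$ for $0\le u\le1$. If one of these pencils is singular, then $\Lsym_\epsilon(A,B)$ is the whole sphere. Otherwise their eigenvalues trace $n$ continuous paths in $\Lsym_\epsilon(A,B)$, two of which meet. For the last claim, let $\Delta$ be the Hermitian matrix that moves the two eigenvalues to zero, and take $(E,F)=(\cos(\theta)\Delta,-\sin(\theta)\Delta)$.
\end{proof}

For a Hermitian pencil, set
\[ H(\theta)=\cos(\theta)A-\sin(\theta)B, \]
so that $\tan\theta$ is an eigenvalue of the pencil exactly when $H(\theta)$ is singular. By Rellich's theorem \cite{Kato}, $H(\theta)$ has analytic eigenvalues $\lambda_k(\theta)$ and analytic orthonormal eigenvectors $v_k(\theta)$, and $\lambda_k'=v_k^HH'v_k$. We use two standard facts about definite pencils (see \cite{Stewart} and \cite[Section 2]{DDS}). First, a Hermitian perturbation of size less than $\gamma(A,B)$ leaves the pencil definite. Second, $\gamma(A,B)=\max_\theta\lambda_{\min}(H(\theta))$.

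\begin{lem}\label{lem: intervals}
Let $0<\epsilon<\gamma=\gamma(A,B)$. There is a closed interval $J$ of length $\pi$ with the following properties.
\begin{enumerate}
\item If $\theta\in J$ and $|\lambda_k(\theta)|<\gamma$, then $\lambda_k'(\theta)>0$.
\item Each set $I_k=\{\theta\in J:|\lambda_k(\theta)|\le\epsilon\}$ is a closed interval in the interior of $J$, on which $\lambda_k$ increases from $-\epsilon$ to $\epsilon$.
\item If $\ssym(A,B)<\epsilon$, then two of the intervals $I_k$ intersect.
\end{enumerate}
\end{lem}
\begin{proof}
Take $J=[\theta_0,\theta_0+\pi]$, where $H(\theta_0)\preceq-\gamma I$ and hence $H(\theta_0+\pi)\succeq\gamma I$. For a unit vector $x$ we can write $x^HH(\theta)x=r\sin(\theta-\phi)$ with $r\ge\gamma$. Put $\alpha=\arcsin(\gamma/r)$ and choose $\phi$ so that $\theta_0-\phi\in[-\pi+\alpha,-\alpha]$. Then $|\theta-\phi|\le\pi-\alpha$ on $J$. Hence $|x^HH(\theta)x|<\gamma$ forces $|\theta-\phi|<\alpha$, and so $x^HH'(\theta)x>0$. Taking $x=v_k(\theta)$ proves the first claim, and the second follows.

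A Hermitian perturbation of size at most $\epsilon$ keeps the spectrum in $\R\cup\{\infty\}$ and changes $H(\theta)$ by at most $\epsilon$. Therefore $\Lsym_\epsilon(A,B)\subseteq\bigcup_k\tan(I_k)$. If the $I_k$ are pairwise disjoint, this is a union of $n$ disjoint closed arcs, each containing one eigenvalue, so $\ssym(A,B)\ge\epsilon$.
\end{proof}

\section{Shattering When Definiteness Survives}\label{section: definite}
In this section, $H(\theta)$ is formed from the perturbed pencil. By Lemma \ref{lem: intervals}, we must bound the probability that $H(\theta)$ has two small eigenvalues for some $\theta$. A net in $\theta$ would have to resolve the speeds $\lambda_k'$, which can be arbitrarily large relative to $\mu$. We work instead with quantities whose total over all $\theta$ is controlled by the degree of a determinant.

\subsection{GUE Perturbations}
When a Gaussian Hermitian matrix is conditioned to be singular, the law of its remaining block is weighted by a squared determinant. We first bound the least singular value under such a weight. The reduction to a single column follows \cite{SST,APSSS}, where there is no weight.

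\begin{lem}\label{lem: weighted}
Let $K=M+X$, where $M$ is a fixed $m\times m$ Hermitian matrix and $X$ is standard GUE. For every $\epsilon>0$,
\[ \E\left[\det(K)^2\,\mathbf 1\{\sigma_{\min}(K)\le\epsilon\}\right]\le 29\,m^{3/2}\epsilon^3\,\E\left[\det(K)^2\right]. \]
\end{lem}
\begin{proof}
We start with a scalar estimate. Let $q(\xi)=q_0+b^T\xi+\frac12\xi^TS\xi$, where $\xi$ is a standard real Gaussian vector and $S$ is symmetric, and put $\Gamma=\|\nabla q\|_2$. We claim that for $\delta>0$,
\begin{equation}\label{eqn: quadratic}
\E\left[q^2\,\mathbf 1\{|q|\le\delta\Gamma\}\right]\le5\delta^3\,\E[q^2].
\end{equation}
Let $V=\Var q=\|b\|_2^2+\frac12\|S\|_F^2$ and $\mathcal Lq=\xi^T\nabla q-\Delta q$. Direct computation gives
\[ \E[\Gamma^2]=\|b\|_2^2+\|S\|_F^2\le2V,\qquad \E[(\mathcal Lq)^2]=\|b\|_2^2+2\|S\|_F^2\le4V,\qquad \|\nabla\Gamma\|_2\le\|S\|_2\le\sqrt{2V}. \]
The function $F=\max\{-\delta\Gamma,\min\{q,\delta\Gamma\}\}$ is locally Lipschitz, with $|F|\le\delta\Gamma$. Almost everywhere, $\nabla F=\nabla q$ on $\{|q|\le\delta\Gamma\}$ and $\nabla F=\pm\delta\nabla\Gamma$ off this set. Gaussian integration by parts gives $\E[\nabla F^T\nabla q]=\E[F\mathcal Lq]$, and therefore
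\[ \E\left[\Gamma^2\,\mathbf 1\{|q|\le\delta\Gamma\}\right]\le\delta\,\E[\Gamma|\mathcal Lq|]+\delta\,\E[\Gamma\|\nabla\Gamma\|_2]\le(2\sqrt2+2)\delta V. \]
Since $q^2\le\delta^2\Gamma^2$ on the event in question, \eqref{eqn: quadratic} follows.

Now write $K=\left(\begin{smallmatrix}h&w^H\\ w&L\end{smallmatrix}\right)$ and condition on $L$. The Schur complement $q=h-w^HL^{-1}w$ is a quadratic polynomial in the real Gaussian coordinates of $(h,w)$, with $\Gamma^2=1+2\|L^{-1}w\|_2^2$. (For $m=1$, take $q=h$.) Moreover,
\[ \det K=q\det L,\qquad \|K^{-1}e_1\|_2=\frac{\sqrt{1+\|L^{-1}w\|_2^2}}{|q|}\le\frac{\Gamma}{|q|}. \]
Thus \eqref{eqn: quadratic} yields
\begin{equation}\label{eqn: column}
\E\left[\det(K)^2\,\mathbf 1\{\|K^{-1}x\|_2\ge1/\delta\}\right]\le5\delta^3\,\E\left[\det(K)^2\right]
\end{equation}
for $x=e_1$. Because $M$ is arbitrary and $X$ is unitarily invariant, the same holds for every unit vector $x$.

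Finally, let $x$ be uniform on the unit sphere of $\C^m$. For a fixed unit vector $u$,
\[ \Prob\left[|u^Hx|^2\ge\tfrac1{2m}\right]=\left(1-\tfrac1{2m}\right)^{m-1}\ge\tfrac12. \]
So if $\sigma_{\min}(K)\le\epsilon$, then $\|K^{-1}x\|_2\ge1/\delta$ with probability at least $\frac12$, where $\delta=\sqrt{2m}\,\epsilon$. Averaging \eqref{eqn: column} over $x$ proves the lemma with constant $20\sqrt2<29$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}, part 1]
We use the normalization \eqref{eqn: standard}. Call $\theta\in\R/2\pi\mathbb Z$ a \textit{crossing} if $H(\theta)+\epsilon I$ is singular. Almost surely the determinant of this matrix is a nonzero trigonometric polynomial of degree at most $n$, so there are at most $2n$ crossings. At a crossing we have $H(\theta)+\epsilon I=0\oplus K$ on $\C v\oplus v^\perp$, where $v$ is a unit null vector. Call the crossing \textit{bad} if $\sigma_{\min}(K)\le2\epsilon$.

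On the event in the theorem, two of the intervals in Lemma \ref{lem: intervals} intersect. At the left endpoint of their intersection, one eigenvalue of $H$ equals $-\epsilon$ and another lies in $[-\epsilon,\epsilon]$. So there is a bad crossing.

We count crossings with the area formula. Consider the manifold of tuples $(\theta,[v],K,Y)$, where $[v]\in\C\mathbb P^{n-1}$, $K$ is a Hermitian operator on $v^\perp$, and $Y$ is an $n\times n$ Hermitian matrix. Its real dimension is
\[ 1+(2n-2)+(n-1)^2+n^2=2n^2. \]
Map each tuple to the unique Hermitian pencil with $H(\theta)+\epsilon I=0\oplus K$ and $H'(\theta)=Y$.

To find the Jacobian, express a variation of the pencil in the orthonormal coordinates $(H(\theta),H'(\theta))$, with $\theta$ frozen at the base point. Take $\dot v\perp v$. The $(v,v)$, $(v^\perp,v)$, and $(v^\perp,v^\perp)$ blocks of the first coordinate vary by
\[ -(v^HYv)\dot\theta,\qquad -K\dot v+(\ast)\dot\theta,\qquad \dot K+(\ast)\dot\theta, \]
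and the second coordinate varies by $\dot Y+(\ast)\dot\theta$, where the coefficients $(\ast)$ are immaterial. This system is triangular, so the Jacobian is $c_n|v^HYv|\det(K)^2$ for a constant $c_n$. By Sard's theorem, almost surely $\det K\ne0$ at every crossing, so each crossing corresponds to exactly one tuple.

The Gaussian density of the pencil depends on $K$ only through the factor $\exp(-\frac12\|K-M_{\theta,v}\|_F^2)$, where $M_{\theta,v}$ is the compression of $\cos(\theta)A-\sin(\theta)B+\epsilon I$ to $v^\perp$. Hence there is a nonnegative measure $\nu$ such that, for every nonnegative measurable $\psi$,
\[ \E\sum_{\text{crossings}}\psi(\sigma_{\min}(K))=\int\left[\int\psi(\sigma_{\min}(K))\det(K)^2e^{-\frac12\|K-M_{\theta,v}\|_F^2}\,dK\right]d\nu(\theta,[v],Y). \]
Lemma \ref{lem: weighted} compares the inner integrals for $\psi=\mathbf 1_{[0,2\epsilon]}$ and $\psi=1$, uniformly in $(\theta,[v],Y)$. We conclude that
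\[ \E[\#\text{bad crossings}]\le29n^{3/2}(2\epsilon)^3\,\E[\#\text{crossings}]\le464\,n^{5/2}\epsilon^3. \]
Setting $\epsilon=tn^{-5/6}$ completes the proof.
\end{proof}

The following consequence has the same hypotheses as \cite[Theorem 3.8]{DDS}. That theorem uses a random grid of about $3n^7/(\mu^4\gamma^2)$ equally spaced points. Ours is deterministic and equally spaced in angle.

\begin{cor}\label{cor: grid}
In model \eqref{eqn: GUE_model}, suppose that $\|A\|_2,\|B\|_2\le1$ and $0<\mu<\gamma(A,B)/(12\sqrt2)$. Let
\[ N=\lceil5n^{5/3}/\mu\rceil,\qquad g=\{\tan(\pi j/N):0\le j<N\},\qquad \epsilon=\mu^2n^{-11/3}. \]
With probability $1-O(n^{-1})$, the grid $g$ is disjoint from $\Lsym_\epsilon(\tA,\tB)$ and each arc of $(\R\cup\{\infty\})\setminus g$ contains at most one eigenvalue of $(\tA,\tB)$.
\end{cor}
\begin{proof}
With probability at least $1-4e^{-n}$ we have $\|Z_1\|_2,\|Z_2\|_2\le6$ \cite[Lemma 3.2]{DDS}. Then $\gamma(\tA,\tB)>2\mu$ and $\|H'(\theta)\|_2\le3$. Put $\epsilon_0=\mu n^{-5/3}$. By part 1 of Theorem \ref{thm: main}, $\ssym(\tA,\tB)\ge2\epsilon_0$ with probability $1-O(n^{-1})$. In that case the intervals $I_k$ at level $\epsilon_0$ are disjoint, by Lemma \ref{lem: collision}. Each extends at least $\epsilon_0/3$ to either side of the zero of $\lambda_k$. These zeros are therefore separated modulo $\pi$ by at least $2\epsilon_0/3>\pi/N$.

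For fixed $\theta$, the matrix $H(\theta)$ is a fixed Hermitian matrix plus $\mu$ times a GUE matrix. The Wegner estimate of \cite[Theorem 1]{APSSS} gives $\Prob[\sigma_{\min}(H(\theta))\le\epsilon]\le Cn\epsilon/\mu$. By \eqref{eqn: sigma_min}, the grid meets the pseudospectrum with probability at most $CNn\epsilon/\mu=O(n^{-1})$.
\end{proof}

\subsection{Diagonal Perturbations}
For diagonal noise, the crossing count is replaced by a deterministic bound on a total variation. It is a trace-norm relative of Spijker's lemma \cite{Spijker}.

\begin{lem}\label{lem: variation}
Let $K(\theta)=\cos(\theta)A-\sin(\theta)B$ for Hermitian $A,B\in\C^{m\times m}$. For $\eta>0$, let $W=(K^2+\eta^2I)^{-1/2}$. Then
\[ \int_0^{2\pi}\|WK'W\|_*\,d\theta\le\frac{4\pi m}{\eta}. \]
\end{lem}
\begin{proof}
Put $\zeta=e^{i\theta}$. The matrix $K^2+\eta^2I$ is a positive definite trigonometric polynomial of degree at most two. By the matrix Fej\'er--Riesz theorem \cite{DR}, it equals $Q(\zeta)^HQ(\zeta)$ for a matrix polynomial $Q$ that is invertible on the closed unit disk. Each of $\zeta(K\pm i\eta I)$ is a matrix polynomial in $\zeta$ of degree at most two. So the functions
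\[ \Theta_\pm=\zeta(K\pm i\eta I)Q^{-1} \]
are holomorphic near the closed disk and unitary on the circle, and their determinants have at most $2m$ zeros in the disk.

Let $\Theta$ be either one. On the circle, $S=-i\Theta^H\partial_\theta\Theta=\Theta^H\zeta\partial_\zeta\Theta$ is Hermitian. By the maximum principle, $\|\Theta(r\zeta)x\|_2^2\le\|x\|_2^2$ for $r\le1$, with equality at $r=1$. Differentiating at $r=1$ shows that $S\succeq0$. Therefore $\|\partial_\theta\Theta\|_*=\tr S=\partial_\theta\arg\det\Theta$. By the argument principle, the integral of this quantity is at most $4\pi m$.

It follows that $U=\Theta_+\Theta_-^{-1}=(K+i\eta I)(K-i\eta I)^{-1}$ satisfies $\int_0^{2\pi}\|U'\|_*\,d\theta\le8\pi m$. On the other hand,
\[ U'=-2i\eta\,(K-i\eta I)^{-1}K'(K-i\eta I)^{-1}, \]
and $(K-i\eta I)^{-1}$ is the product of $W$ and a unitary matrix that commutes with $W$. Hence $\|U'\|_*=2\eta\|WK'W\|_*$.
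\end{proof}

We combine this with spectral averaging \cite[Chapter 11]{Simon}: for a Hermitian matrix $M$ and an interval $I$,
\begin{equation}\label{eqn: averaging}
\int_\R e_k^H\,\mathbf 1_I(M+ue_ke_k^H)\,e_k\,du=|I|.
\end{equation}
Combes, Germinet, and Klein \cite{CGK} derive Minami's estimate from \eqref{eqn: averaging} by removing the dependence of an eigenvalue count on one diagonal entry. We do the same for a count weighted by the speeds $\lambda_k'$.

\begin{proof}[Proof of Theorem \ref{thm: main}, part 2]
Put $\eta=2\epsilon$ and let $P=P(\theta)$ be the spectral projector of $H(\theta)$ for $[-\eta,\eta]$. Suppose the event in the theorem occurs. By Lemma \ref{lem: intervals}, two branches, say $\lambda_1$ and $\lambda_2$, lie in $[-\epsilon,\epsilon]$ at a common point of $J$. Increase $\theta$ until one of them first reaches $\eta$. Along the way $\tr P\ge2$. Also $\tr(H'P)\ge\lambda_1'+\lambda_2'$, since every branch in $[-\eta,\eta]$ is increasing. Hence
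\begin{equation}\label{eqn: lower}
\int_0^{2\pi}\left|(\tr P-1)\tr(H'P)\right|d\theta\ge\epsilon.
\end{equation}

We now bound the expectation of this integral, without assuming definiteness. Let $P_k$ be the orthogonal projector onto $\{x\in\operatorname{range}(P):x_k=0\}$. Then $P_{kk}P_k=P_{kk}P-Pe_ke_k^HP$, and summing over $k$ gives
\[ (\tr P-1)\tr(H'P)=\sum_{k=1}^nP_{kk}\tr(H'P_k). \]
Let $K_k$ be $H$ with row and column $k$ deleted, and let $W_k=(K_k^2+\eta^2I)^{-1/2}$. Regard $P_k$ as an operator on $e_k^\perp$. Every $x$ in its range satisfies $\|K_kx\|_2\le\|Hx\|_2\le\eta\|x\|_2$. Thus $\|W_k^{-1}P_kW_k^{-1}\|_2\le2\eta^2$, and
\[ |\tr(H'P_k)|=|\tr(K_k'P_k)|\le2\eta^2\|W_kK_k'W_k\|_*. \]
The right side does not involve the $k$-th diagonal entries of $D_1$ and $D_2$.

Fix $\theta$ and condition on all the other diagonal entries. The density of $H(\theta)_{kk}$ is at most $\sqrt2\|\rho\|_\infty/\mu$. So by \eqref{eqn: averaging}, the conditional expectation of $P_{kk}$ is at most $2\sqrt2\,\eta\|\rho\|_\infty/\mu$. By Lemma \ref{lem: variation}, the integral in \eqref{eqn: lower} has expectation at most
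\[ n\cdot\frac{2\sqrt2\,\eta\|\rho\|_\infty}{\mu}\cdot2\eta^2\cdot\frac{4\pi n}{\eta}=\frac{64\sqrt2\,\pi\|\rho\|_\infty n^2\epsilon^2}{\mu}. \]
Since $64\sqrt2\,\pi<300$, Markov's inequality gives the result.
\end{proof}

\section{Shattering Without Definiteness}\label{section: indefinite}
Once definiteness is gone, components can merge anywhere on the sphere and Lemma \ref{lem: intervals} no longer applies. We argue in two steps. First, if two components have merged, then a small \textit{random} rank-one perturbation is likely to make two eigenvalues collide. Second, such a collision is unlikely near a Gaussian pencil. The reason is that the discriminant, although it has degree of order $n^2$, has degree only $O(n)$ in a single row and column.

\subsection{From Pseudospectra to Collisions}
We use Koebe's theorems \cite[Chapter 2]{Duren}, much as Smale \cite{Smale} used univalent function theory to study critical values of polynomials. If $\zeta$ is holomorphic and injective on $\{|s|<\varrho\}$ with $|\zeta'(0)|=\alpha$, then its image contains the open disk of radius $\alpha\varrho/4$ about $\zeta(0)$, and
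\begin{equation}\label{eqn: koebe}
\frac{\alpha|s|}{(1+|s|/\varrho)^2}\le|\zeta(s)-\zeta(0)|\le\frac{\alpha|s|}{(1-|s|/\varrho)^2}.
\end{equation}

\begin{lem}\label{lem: koebe}
Let $(A,B)$ be a complex pencil with $n$ distinct eigenvalues and $B$ invertible. Suppose that two eigenvalues $z_1\ne z_2$ with $|z_1|,|z_2|\le2$ lie in one component of $\Lambda_\epsilon(A,B)$. Let $x$ be uniform on the unit sphere of $\C^n$, and let $y$ be an independent standard complex Gaussian vector. Then with probability at least $\frac12$, the pencil $(A+syx^H,B)$ has a multiple eigenvalue for some $s\in\C$ with $|s|<\varrho:=240000\sqrt n\,\epsilon$.
\end{lem}
\begin{proof}
Let $R(z)=(A-zB)^{-1}$ and $f(z)=x^HR(z)y$. The residue of $R$ at $z_1$ has rank one. Call its norm $\kappa$, let $a$ be the residue of $f$ at $z_1$, and set $r=3000\kappa\epsilon$.

We choose a test point $z_*$ that does not depend on $x$ or $y$. If $|z_2-z_1|\le r$, take $z_*=z_2$. Otherwise $r<4$, and connectedness provides $z_*\in\Lambda_\epsilon(A,B)$ with $|z_*-z_1|=r$. In both cases $|z_*|\le6$. By \eqref{eqn: sigma_min}, either $z_*$ is an eigenvalue or $\|R(z_*)\|_2\ge1/(7\epsilon)$.

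For a fixed matrix $M\neq 0$ and given $x$, the variable $x^HMy$ is a complex Gaussian with variance $\|M^Hx\|_2^2\ge\|M\|_2^2|u^Hx|^2$, where $u$ is a leading left singular vector. Since $\Prob[|u^Hx|^2<b/n]\le b$, we get $\Prob[|x^HMy|<b\|M\|_2/\sqrt n]\le2b$. If $M$ has rank one, we also have $\E|x^HMy|^2=\|M\|_2^2/n$. Take $b=1/10$. With probability at least $1-0.2-0.01-0.2>\frac12$,
\begin{equation}\label{eqn: good_xy}
\frac{\kappa}{10\sqrt n}\le|a|\le\frac{10\kappa}{\sqrt n}\qquad\text{and}\qquad|f(z_*)|\ge\frac1{70\sqrt n\,\epsilon}.
\end{equation}
If $z_*$ is an eigenvalue, we read the last condition as saying that $f$ has a pole there, which holds almost surely.

Assume \eqref{eqn: good_xy}, and suppose that there is no multiple eigenvalue for $|s|<\varrho$. Then $z_1$ continues to a holomorphic eigenvalue $\zeta(s)$ on this disk. We have
\[ \det(A+syx^H-zB)=\det(A-zB)\,(1+sf(z)). \]
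Since $a\ne0$, the point $z_1$ is not a root for $s\ne0$. Hence $f(\zeta(s))=-1/s$ for small $s\ne0$, and then for all $0<|s|<\varrho$ by analytic continuation. In particular $\zeta$ is injective and $\zeta'(0)=-a$.

By \eqref{eqn: good_xy}, $0<|z_*-z_1|\le r\le|a|\varrho/8$. So $z_*=\zeta(s)$ for some $s\ne0$, and the lower bound in \eqref{eqn: koebe} gives $|s|\le\varrho/2$. Now $f(z_*)=-1/s$ is finite, so $z_*$ is not an eigenvalue of $(A,B)$, and thus $|z_*-z_1|=r$. The upper bound in \eqref{eqn: koebe} gives $r\le4|a||s|$. Therefore
\[ |f(z_*)|=\frac1{|s|}\le\frac{4|a|}{r}\le\frac1{75\sqrt n\,\epsilon}, \]
which contradicts \eqref{eqn: good_xy}.
\end{proof}

\subsection{Counting Collisions}
The perturbation in Lemma \ref{lem: koebe} is not Hermitian: it changes a column without changing the matching row. We handle this by viewing it as a complexified rotation of two Gaussian vectors. Real rotations are used in a similar way in Kane's bound on the Gaussian surface area of polynomial threshold functions \cite{Kane}.

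\begin{lem}\label{lem: jensen}
Let $\Phi$ be a nonzero polynomial on $\C^n\times\C^n$ of total degree at most $d$, and let $g,y$ be independent standard complex Gaussian vectors. For $\delta>0$,
\[ \Prob\left[\Phi(g+sy,\bar g)=0\text{ for some }s\in\C\text{ with }|s|\le\delta\right]\le\frac{e\,d\,\delta}{2}. \]
\end{lem}
\begin{proof}
The logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable, so the expectations below are finite. We claim that for each $s\in\C$,
\begin{equation}\label{eqn: log_growth}
\E\log|\Phi(g+sy,\bar g)|\le\E\log|\Phi(g,\bar g)|+\frac{d|s|}{2}.
\end{equation}
Let $Y=[g,\;y]\in\C^{n\times2}$, and for invertible $h\in\C^{2\times2}$ define
\[ \Psi_Y(h)=\Phi\left(Yhe_1,\;\overline Yh^{-T}e_1\right). \]
If $k$ is unitary, then $\Psi_Y(kh)=\Psi_{Yk}(h)$, and $Yk$ has the law of $Y$. So $\Psi_Y(kh)$ has the law of $\Psi_Y(h)$. Also,
\[ \Psi_Y(I)=\Phi(g,\bar g)\qquad\text{and}\qquad\Psi_Y(h_s)=\Phi(g+sy,\bar g)\quad\text{for }h_s=\begin{pmatrix}1&0\\ s&1\end{pmatrix}. \]
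Take a singular value decomposition $h_s=U\diag(r,r^{-1})V$ with $r\ge1$. Here $r-r^{-1}=|s|$, so $\log r\le|s|/2$.

The function $p(\zeta)=\Psi_Y(U\diag(\zeta,\zeta^{-1})V)$ is a Laurent polynomial with exponents in $[-d,d]$. For fixed $\zeta$, it has the law of $\Psi_Y(I)$ if $|\zeta|=1$, and the law of $\Psi_Y(h_s)$ if $|\zeta|=r$. Since $\zeta^{-d}p(\zeta)$ is a polynomial in $1/\zeta$, the mean of $\log|p|$ on $|\zeta|=r$ exceeds its mean on $|\zeta|=1$ by at most $d\log r$. Taking expectations proves \eqref{eqn: log_growth}.

By Jensen's formula, the number of zeros of $s\mapsto\Phi(g+sy,\bar g)$ in $|s|\le\delta$ is at most the mean of $\log|\Phi(g+sy,\bar g)|-\log|\Phi(g,\bar g)|$ on $|s|=e\delta$. By \eqref{eqn: log_growth}, its expectation is at most $ed\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}, part 3]
We use the normalization \eqref{eqn: standard}. Almost surely $\tB$ is invertible and $(\tA,\tB)$ has $n$ distinct eigenvalues, since each property fails only on the zero set of a nonzero polynomial. Let $\mathcal E$ be the event that $(\tA,\tB)$ satisfies the hypotheses of Lemma \ref{lem: koebe}. Taking $x,y$ independent of the pencil, that lemma gives
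\[ \Prob[\mathcal E]\le2\,\Prob\left[(\tA+syx^H,\tB)\text{ has a multiple eigenvalue for some }|s|<\varrho\right]. \]
Condition on $x$. After a unitary change of basis, which only changes the arbitrary pencil $(A,B)$, we may assume that $x=e_1$.

Write $X_1=(G+G^H)/\sqrt2$ and let $g$ be the first column of $G$. Condition on $\tB$ and on the other columns of $G$. Then $\tA=A_0+(ge_1^T+e_1\bar g^T)/\sqrt2$ with $A_0$ fixed. Let $\Phi(u,v)$ be the discriminant in $z$ of
\[ \det\left(A_0+\frac{ue_1^T+e_1v^T}{\sqrt2}-z\tB\right). \]
This determinant is affine in $u$ and affine in $v$. The discriminant has degree $2n-2$ in its coefficients, so $\deg\Phi\le4n-4$. Almost surely $\Phi\ne0$. The pencil $(\tA+sye_1^T,\tB)$ has a multiple eigenvalue exactly when $\Phi(g+\sqrt2sy,\bar g)=0$. Lemma \ref{lem: jensen} therefore yields
\[ \Prob[\mathcal E]\le4\sqrt2\,e\,n\varrho=Cn^{3/2}\epsilon. \]

It remains to remove the restriction $|z_1|,|z_2|\le2$. For $\phi\in\{0,\pi/3,2\pi/3\}$, the pencil
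\[ \left(\cos(\phi)\tA-\sin(\phi)\tB,\ \sin(\phi)\tA+\cos(\phi)\tB\right) \]
is again of the form \eqref{eqn: standard}. By \eqref{eqn: sigma_min}, its spectrum and pseudospectrum are those of $(\tA,\tB)$, rotated on the Riemann sphere through the angle $2\phi$ about the axis through $\pm i$. The cap $\{|z|>2\}$ has angular radius less than $\pi/3$, so its preimages under the three rotations are disjoint. Any two eigenvalues both avoid at least one of these preimages. Hence, if $\sr(\tA,\tB)<\epsilon$, then almost surely $\mathcal E$ occurs for one of the three pencils. A union bound with $\epsilon=tn^{-3/2}$ finishes the proof.
\end{proof}

\begin{remark}\label{rem: ginibre}
Suppose that $Z_1,Z_2$ in \eqref{eqn: GUE_model} are replaced by complex Ginibre matrices with entries of variance $1/n$. The same proof applies, but $\Phi$ now depends only on $u$. The vector $g+sy$ has the law of $rg$ with $r=\sqrt{1+|s|^2}$. Comparing the circular means of $\log|\Phi(\zeta g)|$ at radii $1$ and $r$ improves the last term of \eqref{eqn: log_growth} to $d|s|^2/2$. This gives
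\[ \Prob\left[\sr(\tA,\tB)<t\mu n^{-3/2}\right]\le Ct^2. \]
The scale $\mu n^{-2}$ attained in Section \ref{section: lost} is thus caused by the Hermitian structure of the noise.
\end{remark}

\section{Matching Examples}\label{section: examples}
We now prove the sharpness claims in Theorem \ref{thm: main}. Throughout, $t\in(0,1]$ is fixed and $n$ is large.

\subsection{Pencils That Stay Definite}
For part 1, take $(A,B)=(0,I)$ and $\mu=n^{-2}$. Ben Arous and Bourgade \cite[Corollary 1.5]{BAB} show that the smallest gap of $Z_1$ in $[-1,1]$ is less than $tn^{-4/3}$ with probability tending to $1-e^{-ct^3}$. Suppose that there is such a gap, with midpoint $\lambda$, and that $\|Z_1\|_2,\|Z_2\|_2\le6$. Then
\[ \tA-\mu\lambda\tB=\mu(Z_1-\lambda I-\mu\lambda Z_2) \]
has two eigenvalues of modulus at most $\mu(\frac12tn^{-4/3}+36n^{-2})<\epsilon$. Lemma \ref{lem: collision} gives $\ssym(\tA,\tB)<\epsilon$, while $\gamma(\tA,\tB)\ge1-6\mu>\epsilon$.

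For part 2, take the same pencil with $\mu=n^{-3}$ and $\rho$ uniform on $[0,1]$. Two diagonal entries of $D_1$ are within $tn^{-2}$ of each other with probability $1-(1-(n-1)t/n^2)^n$, which tends to $1-e^{-t}$. The rest of the argument is the same.

\subsection{Pencils That Lose Definiteness}\label{section: lost}
For part 3, we build a pencil with about $n/4$ separate opportunities for two real eigenvalues to collide and leave the real axis. Each one interacts with a large GUE block. In the normalization \eqref{eqn: standard}, each succeeds with probability of order $\sqrt n\,\epsilon$, as the next lemma shows.

\begin{lem}\label{lem: border}
Let $n/2\le\ell\le n$, let $K^+=\left(\begin{smallmatrix}K&w\\ w^H&h\end{smallmatrix}\right)$ be standard GUE with $K$ of order $\ell$, and put
\[ q(x)=1+h-x-w^H(K-xI)^{-1}w. \]
For all large $n$ there is a set of \emph{good} matrices $K$, of probability at least $\frac12$, with the following property. If $K$ is good and $0<\epsilon\le n^{-3/2}$, then $K$ has no eigenvalue in $[0,\epsilon]$ and
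\[ \Prob\left[q(0)>0>q(\epsilon)\mid K\right]\ge c\sqrt n\,\epsilon. \]
\end{lem}
\begin{proof}
If $\lambda_i$ are the eigenvalues of $K$, then
\[ q(x)=1+h-x-\sum_i\frac{\xi_i}{\lambda_i-x}, \]
where the $\xi_i$ are independent exponential variables of mean one, independent of $K$ and $h$. Let $\lambda_-<0<\lambda_+$ be the eigenvalues adjacent to zero. At scale $\ell^{-1/2}$, the eigenvalues near zero converge to the sine process \cite[Chapter 3]{AGZ}, which almost surely has points on both sides of zero and none at zero. So the variables $\sqrt n|\lambda_\pm|$ and their reciprocals are tight as $n\to\infty$.

The variable $q(0)/\sqrt n$ is also tight. Indeed, $1/(q(0)-1)$ is the last diagonal entry of $(K^+)^{-1}$. By unitary invariance it has the law of
\[ \frac{\sum_i\xi_i'/\nu_i}{\sum_i\xi_i'}, \]
where $\nu_i$ are the eigenvalues of $K^+$ and the $\xi_i'$ are independent exponentials. Condition on everything except the $\xi_i'$ attached to the smallest $|\nu_i|$. This shows that the numerator has modulus less than $b/\min_i|\nu_i|$ with probability at most $2b$. Since $\sqrt n\min_i|\nu_i|$ and $n^{-1}\sum_i\xi_i'$ are tight, the claim follows.

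Put $S=q(0)+\xi_+/\lambda_++\xi_-/\lambda_-$. Then $S/\sqrt n$ is tight, and $S,\xi_+,\xi_-$ are independent given $K$. Call $K$ good if
\[ R^{-1}\le\sqrt n|\lambda_\pm|\le R\qquad\text{and}\qquad\Prob\left[|S|\le R\sqrt n\mid K\right]\ge\tfrac12. \]
By tightness and Markov's inequality, $K$ is good with probability at least $\frac12$ for a large absolute constant $R\ge1$. For good $K$ and $n>R$ we have $\epsilon<\lambda_+$.

Fix a good $K$. With probability at least $c$, both $|S|\le R\sqrt n$ and $\xi_+\in[R^2,R^2+1]$. In that case
\[ q(0)=\frac{\xi_-}{|\lambda_-|}-u,\qquad u=\frac{\xi_+}{\lambda_+}-S\in[0,3R^3\sqrt n]. \]
So $0<q(0)<n\epsilon$ holds when $\xi_-$ lies in a certain subinterval of $[0,4R^4]$ of length at least $\sqrt n\,\epsilon/R$. This has conditional probability at least $c\sqrt n\,\epsilon$. Every term of $q$ is nonincreasing on $[0,\epsilon]$, so on this event
\[ q(\epsilon)\le q(0)-\frac{\xi_+\epsilon}{\lambda_+^2}\le q(0)-n\epsilon<0. \qedhere \]
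\end{proof}

\begin{proof}[Proof that part 3 of Theorem \ref{thm: main} is sharp]
Let $k=\lfloor n/4\rfloor$, $m=n-2k$, and $\epsilon=tn^{-3/2}$. For a large parameter $T$, set
\[ A_T=T^{-1}I+\left(0_m\oplus\bigoplus_{i=1}^k\begin{pmatrix}T^2&0\\0&0\end{pmatrix}\right),\qquad
B_T=0_m\oplus\bigoplus_{i=1}^kT^i\begin{pmatrix}0&T\\T&-2\end{pmatrix}. \]
This pencil is definite because $A_T$ is positive definite. Let $(\tA_T,\tB_T)=(A_T+X_1,B_T+X_2)$ as in \eqref{eqn: standard}.

Denote the two coordinates of the $i$-th block by $a_i$ and $b_i$. For $0\le j\le k$, let $K_j$ be the principal submatrix of $X_1$ on the first $m$ coordinates together with $b_1,\ldots,b_j$. For $j\ge1$, let $q_j$ be the function of Lemma \ref{lem: border} with $K=K_{j-1}$ and $K^+=K_j$. Let $\mathcal E_j$ be the event that $K_{j-1}$ is good and $q_j(0)>0>q_j(\epsilon)$. It is determined by $K_j$ and does not depend on $T$.

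We first bound $\beta=\Prob[\bigcup_j\mathcal E_j]$. Put $p=c\sqrt n\,\epsilon=ct/n$. Splitting according to the first event that occurs, Lemma \ref{lem: border} gives
\[ \beta\ge\sum_{j=1}^kp\,\Prob\left[K_{j-1}\text{ is good and no }\mathcal E_i\text{ with }i<j\text{ occurs}\right]\ge kp\left(\tfrac12-\beta\right). \]
Hence $\beta\ge kp/(2+2kp)\ge ct$.

Next, fix $X_1,X_2$ for which $\mathcal E_j$ occurs. We show that $\ssym(\tA_T,\tB_T)<\epsilon$ for all large $T$. Consider the matrix $\tA_T-xI-z\tB_T$ at $z=\tau T^{-j}$, with $x$ real. Multiply row and column $a_i$ by $T^{-1}$ for every $i$, and multiply row and column $b_i$ by $T^{j-i}$ for $i>j$. As $T\to\infty$, the $i$-th block of $A_T-zB_T$ tends to
\[ \begin{pmatrix}1&0\\0&0\end{pmatrix}\ \ (i<j),\qquad\begin{pmatrix}1&-\tau\\-\tau&2\tau\end{pmatrix}\ \ (i=j),\qquad\begin{pmatrix}1&-\tau\\-\tau&0\end{pmatrix}\ \ (i>j). \]
The remaining term $X_1-xI-zX_2$ tends to $K_j-xI$ on the unscaled coordinates and to zero elsewhere. So the determinant $p_T(x,\tau)$ of the scaled matrix converges, locally uniformly in $(x,\tau)$, to
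\[ (-\tau^2)^{k-j}\det(K_{j-1}-xI)\left(q_j(x)-(\tau-1)^2\right). \]

The function $q_j$ is continuous and strictly decreasing on $[0,\epsilon]$. Choose a closed interval in $(0,\epsilon)$ on which it changes sign and satisfies $|q_j|\le1/16$. By Rouch\'e's theorem, for large $T$ and every $x$ in this interval, $p_T(x,\cdot)$ has exactly two roots in $|\tau-1|<\frac12$. The square of their difference is continuous in $x$. It is real, because $p_T$ has real coefficients, and it converges to $4q_j(x)$. For large $T$ it therefore changes sign, and so it vanishes at some $x\in(0,\epsilon)$. Then $(\tA_T-xI,\tB_T)$ has a multiple eigenvalue, and Lemma \ref{lem: collision} gives $\ssym(\tA_T,\tB_T)\le x<\epsilon$.

By Fatou's lemma, $\Prob[\ssym(\tA_T,\tB_T)<\epsilon]\ge\beta/2$ for all large $T$. Fix such a $T$ and divide the pencil by $M=\max\{\|A_T\|_2,\|B_T\|_2\}$. This gives an instance of \eqref{eqn: GUE_model} with $\mu=\sqrt n/M$, and the threshold becomes $\epsilon/M=t\mu n^{-2}$.
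\end{proof}

\section{Conclusion}
We have found, up to absolute constants, the worst-case lower tail of the shattering radius in three settings. For a pencil that stays definite, the bounds match those for a single Hermitian matrix, whatever its Crawford number. Definiteness is not needed for GUE noise to shatter the pseudospectrum, but without it the worst-case scale is smaller by a factor of order $n^{2/3}$.

Some questions remain open.
\begin{enumerate}
\item The example of Section \ref{section: lost} uses about $n/4$ separated scales, so its $\mu$ is at most exponentially small in $n$. What is the worst-case radius for definite inputs when $\gamma(A,B)\ll\mu$ and $\mu\ge n^{-C}$?
\item Corollary \ref{cor: grid} loses a second factor of $\mu$ because every point of a fine grid must avoid the pseudospectrum. We do not know whether this is necessary for grids chosen independently of the pencil.
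\item What are the sharp scales for real symmetric pencils under real symmetric Gaussian noise? Lemma \ref{lem: jensen} relies on a column and its conjugate row being algebraically independent, so it does not cover that case.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin. Matrix regularizing effects of Gaussian perturbations. \emph{Commun. Contemp. Math.}, 19(3):1750028, 2017.
\bibitem{AlamBora} R. Alam and S. Bora. On sensitivity of eigenvalues and eigendecompositions of matrices. \emph{Linear Algebra Appl.}, 396:273--301, 2005.
\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.}, 23:1959--2047, 2023.
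\bibitem{BAB} G. Ben Arous and P. Bourgade. Extreme gaps between eigenvalues of random matrices. \emph{Ann. Probab.}, 41(4):2648--2681, 2013.
\bibitem{BCL} P. B\"urgisser, F. Cucker, and M. Lotz. The probability that a small perturbation of a numerical analysis problem is difficult. arXiv:math/0610270, 2006.
\bibitem{Colbrook} M. J. Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614, 2026.
\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. \emph{J. Stat. Phys.}, 135:201--216, 2009.
\bibitem{Demmel88} J. Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.}, 50:449--480, 1988.
\bibitem{DDSgeneral} J. Demmel, I. Dumitriu, and R. Schneider. Generalized pseudospectral shattering and inverse-free matrix pencil diagonalization. \emph{Found. Comput. Math.}, 2024.
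\bibitem{DDS} J. Demmel, I. Dumitriu, and R. Schneider. Structured divide-and-conquer for the definite generalized eigenvalue problem. arXiv:2505.21917, 2025.
\bibitem{DR} M. A. Dritschel and J. Rovnyak. The operator Fej\'er--Riesz theorem. In \emph{A Glimpse at Hilbert Space Operators}, pages 223--254. Birkh\"auser, 2010.
\bibitem{Duren} P. L. Duren. \emph{Univalent Functions}. Springer, 1983.
\bibitem{Kane} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity}, 20:389--412, 2011.
\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.
\bibitem{MV} O. Mangoubi and N. K. Vishnoi. Private low-rank approximation for covariance matrices, Dyson Brownian motion, and eigenvalue-gap bounds for Gaussian perturbations. arXiv:2502.07657, 2025.
\bibitem{Minami} N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.}, 177:709--725, 1996.
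\bibitem{SST} A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28(2):446--476, 2006.
\bibitem{SSZ} R. Shah, N. Srivastava, and E. Zeng. Sparse pseudospectral shattering. arXiv:2411.19926, 2024.
\bibitem{Simon} B. Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.
\bibitem{Smale} S. Smale. The fundamental theorem of algebra and complexity theory. \emph{Bull. Amer. Math. Soc.}, 4:1--36, 1981.
\bibitem{Spijker} M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. \emph{BIT}, 31:551--555, 1991.
\bibitem{Stewart} G. W. Stewart. Perturbation bounds for the definite generalized eigenvalue problem. \emph{Linear Algebra Appl.}, 23:69--85, 1979.
\end{thebibliography}

\end{document}
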